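# Splitting the message in energy-constrained capacitated networks without buffers: undecidability and EXPSPACE-completeness

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Residual energy is studied when the message may be split but not buffered
- Feasibility is undecidable, even in acyclic networks with delays $1$, $\sqrt2$ and $2$
- With integer delays it is EXPSPACE-complete (binary) or PSPACE-complete (unary)
- Rationally independent delays maximize the supremum of the residual energy

**Abstract**

In an energy-constrained capacitated network, a node spends energy for as long as it is sending, and intermediate nodes do not store data. A single path which maximizes the minimum residual energy can be found in polynomial time. This paper asks what happens when the message may be split among several paths and sent at piecewise constant rates. The arc delays, which do not affect the energy of a single path, then become decisive. In the first part of the paper, we prove that rationally independent delays maximize the supremum of the residual energy, and that in acyclic networks this maximum can be computed to any precision. In the second part, we prove that it is undecidable whether the available energy suffices to send the message. This holds for acyclic networks with integer capacities and energy data, equal node powers, paths of at most four arcs and delays in $\{1,\sqrt2,2\}$. The positive instances of the reduction remain positive for almost all delays, and the negative ones remain negative for all delays. Comparing the supremum of the residual energy with a given integer is also undecidable. Finally, for integer delays the feasibility problem is EXPSPACE-complete, and it is PSPACE-complete if the delays are written in unary.

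*Keywords:* networks; energy constraint; flows over time; undecidability; Wang tiles

## 1. Introduction

The quickest path problem of Moore [14] and Chen and Chin [7] models the transmission of a message through a network whose arcs have both a delay and a capacity. Let $\mathcal G=[\mathcal N,\mathcal A]$ be a directed network with $n$ nodes, $m$ arcs, no loops or multiple arcs, an origin $s$ and a destination $t$. Arc $e$ has capacity $c_e>0$ and delay $l_e\ge0$. Intermediate nodes have no buffers, so a message of $\sigma$ data units travels along a path $P$ at the rate $c(P)=\min_{e\in P}c_e$.

Calvete, del-Pozo and Iranzo [4, 5] added energy to this model. Node $u$ has a power $b_u$, and it spends $\omega_e$ per time unit while it sends along an outgoing arc $e$, whatever the rate. The minimum residual energy of $P$ is therefore

$$R_\sigma(P)=\min_{e=(u,v)\in P}\Big(b_u-\omega_e\frac{\sigma}{c(P)}\Big).$$

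They maximize this quantity in polynomial time [5]. The delays play no part in that problem.

A single path wastes energy, because its fast arcs are held to the pace of its slowest one. It is thus natural to ask how the problem changes if the single-path restriction is dropped and the other rules are kept. The transmission then becomes a single-commodity flow over time, in the sense of Ford and Fulkerson [10], with no storage and no deadline. To our knowledge this problem has not been studied.

Several neighbouring problems have been. If energy is charged per data unit, splitting leads to a linear program (Chang and Tassiulas [6]), whose integral version is NP-hard (Bodlaender et al. [3]). Static flows in which every used arc must carry a minimum quantity are NP-hard to optimize (Thielen and Westphal [19]). So are flows over time with costs and a deadline [1, 12], although with linear costs storage is unnecessary (Fleischer and Skutella [9]). In wireless scheduling, propagation delays can be exploited to avoid interference (Grokop et al. [11]), and for integer delays the achievable rates are described by the cycles of a finite state graph (Yang et al. [20]).

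The closest complexity results concern periodically specified problems. Orlin [15] showed that periodic versions of many NP-complete problems are PSPACE-complete, and Marathe et al. [13] obtained EXPSPACE-hardness when the offsets are written in binary. In two dimensions, the basic undecidable problem is the domino problem (Berger [2]). We use the standard encoding of computations by tilings [8]. The new step is to enforce a two-dimensional tiling on the single time axis, using only capacities, flow conservation and one energy budget per node, and without control of the delays.

We prove that the existence of a feasible transmission is undecidable, even for acyclic networks with delays in $\{1,\sqrt2,2\}$. For integer delays written in binary it is EXPSPACE-complete, so it has no polynomial time algorithm, unconditionally. In the networks constructed, deleting $s$ and $t$ leaves only two independent undirected cycles. With one cycle the problem is decidable. On the positive side, we identify the best delays for every network.

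The paper is organized as follows. Section 2 formulates the problem. Section 3 deals with rationally independent delays. Section 4 proves the undecidability results, and Section 5 settles the case of integer delays. Section 6 presents the conclusions.

## 2. Preliminaries

Capacities, energy rates, powers and $\sigma$ are assumed to be integers, while delays are real. We assume that there is an $s-t$ path and that no arc enters $s$ or leaves $t$. The other nodes are called *relays*. The sets of arcs leaving and entering $u$ are $\delta^+(u)$ and $\delta^-(u)$.

A *transmission* $f$ gives the rate $f_e(\theta)\in[0,c_e]$ at which data enter arc $e$ at time $\theta$. Each $f_e$ is a step function, that is, a finite linear combination of indicators of bounded intervals $[\theta_1,\theta_2)$. Since there are no buffers,

$$\sum_{e\in\delta^-(u)}f_e(\theta-l_e)=\sum_{e\in\delta^+(u)}f_e(\theta)\qquad\text{for every relay }u\text{ and every }\theta.\tag{1}$$

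The *size* of $f$ is $|f|=\sum_{e\in\delta^-(t)}\int f_e$. By (1), it is also the amount of data leaving $s$. The *active time* $a_e(f)$ is the measure of $\{\theta:f_e(\theta)>0\}$, and node $u$ spends

$$E_u(f)=\sum_{e\in\delta^+(u)}\omega_e\,a_e(f).$$

For $|f|=\sigma$, let $R_\sigma(f)$ be the minimum of $b_u-E_u(f)$ over the nodes which send data. For a continuous stream at rate $c(P)$ along a path $P$, this is $R_\sigma(P)$. The *maxmin energy-constrained transmission problem* is

$$\text{mm-ETP}:\qquad R^*(l)=\sup\{R_\sigma(f): f\text{ is a transmission of size }\sigma\}.$$

Its decision version, the *ETP*, asks whether some transmission of size $\sigma$ has $R_\sigma(f)\ge R$, for a given integer $R\ge0$. For $R=0$ it asks whether the message can be sent at all.

**Remark 1.** The totals $x_e=\int f_e$ form a static flow of value $\sigma$, and $a_e(f)\ge x_e/c_e$. If all capacities are equal, or if buffers are allowed, the paths in a decomposition of any static flow can be used one after another with every arc at full rate. In these two cases the ETP is a linear program as in [6].

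**Example 2.** Take nodes $v_0,\dots,v_k$, an arc $(s,v_0)$ of capacity $2^k$ and an arc $(v_k,t)$ of capacity $1$. Join $v_{i-1}$ to $v_i$ by two disjoint two-arc routes whose arcs have capacity $2^{k-i}$. Let $\omega=c$ and $\sigma=2^k$.

On a single path, $s$ spends $2^k\sigma$. If the two routes of each pair have equal delays, splitting does not reduce this, because the flow on $(v_k,t)$ is a translate of that on $(s,v_0)$.

Suppose instead that the delays of the $i$th pair differ by $2^{i-1}$. A pulse of duration $2^{i-1}$ which saturates both routes arrives at $v_i$ with half the height and twice the duration. Starting with a pulse of duration $1$, every arc is saturated whenever it is active, and no node spends more than $\sigma$. Differences between delays thus act as buffers.

We also need a discrete form of transmission. Let $\Gamma$ be an infinite abelian group, and let each arc have a delay in $\Gamma$. A *flow over $\Gamma$* is a family of functions $g_e:\Gamma\to[0,c_e]$ which satisfies (1). It is a static flow in the *expanded network*, where the copy $(e,\theta)$ of $e=(u,v)$ goes from $(u,\theta)$ to $(v,\theta+l_e)$. If all supports are finite, put

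$$|g|=\sum_{e\in\delta^-(t)}\sum_{\theta\in\Gamma}g_e(\theta),\qquad a_e(g)=|\operatorname{supp}g_e|,$$

and define $E_u(g)$ as before. A *pattern* is an integer-valued flow with finite supports.

The *profile* of a transmission or pattern $g$ of positive size is $\pi(g)=(a_e(g)/|g|)_{e\in\mathcal A}$. For a nonzero vector $\pi\ge0$, define

$$R_\sigma(\pi)=\min\Big\{b_u-\sigma\sum_{e\in\delta^+(u)}\omega_e\pi_e:\ \pi_e>0\text{ for some }e\in\delta^+(u)\Big\}.$$

This function is nonincreasing in $\pi$ and continuous on vectors with a fixed support. For a transmission of size $\sigma$ we have $R_\sigma(f)=R_\sigma(\pi(f))$.

**Lemma 3.**

*(i) For every flow $h$ over $\Gamma$ with finite supports, there is a pattern $g$ with $|g|\ge|h|$ and $\operatorname{supp}g_e\subseteq\operatorname{supp}h_e$ for all $e$.*

*(ii) A convex combination with rational weights of profiles of patterns over $\Gamma$ is the profile of a pattern over $\Gamma$.*

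*(iii) The profile of a pattern over $\mathbb R$ is the profile of a transmission of size $\sigma$.*

*Proof.* (i) Take an integral maximum flow from the copies of $s$ to the copies of $t$, using only the arc copies used by $h$.

(ii) If $g^j$ has weight $\lambda_j$, take a number of translates of $g^j$ proportional to $\lambda_j/|g^j|$. Choose all the translates with disjoint supports and add them.

(iii) Choose an integer $J$ so large that $\eta=\sigma/(J|g|)$ is smaller than the distance between any two points of any $\operatorname{supp}g_e$. Put

$$f_e(\theta)=\sum_{\theta'}g_e(\theta')\,\mathbf 1_{[0,\eta)}(\theta-\theta').$$

Equation (1) holds by linearity, and the capacities are respected because the pulses on each arc are disjoint. This transmission has size $\sigma/J$ and active times $\eta\,a_e(g)$. Repeat it in $J$ disjoint time windows. □

## 3. The transmission problem with rationally independent delays

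A *free pattern* is a pattern over $\mathbb Z^{\mathcal A}$, where the delay of arc $e$ is the unit vector $\mathbf 1_e$. Define

$$\bar R=\sup\{R_\sigma(\pi(g)): g\text{ is a free pattern},\ |g|>0\}.$$

This number does not depend on $l$. We compare it with $R^*(l)$ by restricting a transmission to the box $B_N=\{0,\dots,N-1\}^{\mathcal A}$. Progressions generated by the delays are used in a similar way in [11].

**Lemma 4.** *Let $f$ be a transmission of size $\sigma$ for any delays, let $V=\sum_e\int f_e$, and let $N>V/\sigma$. Some convex combination $\pi$ of profiles of free patterns supported in $B_N$ satisfies*

$$\pi\le\frac{\pi(f)}{1-V/(N\sigma)}.$$

*Proof.* For each $\theta\in\mathbb R$, the functions $h^\theta_e(x)=f_e(\theta+l\cdot x)$ form a flow over $\mathbb Z^{\mathcal A}$. Keep only the arc copies $(e,x)$ with $x\in B_N$. Put

$$Y(\theta)=\sum_{e\in\delta^-(t)}\ \sum_{x\in B_N}h^\theta_e(x),\qquad I(\theta)=\sum_{e\in\mathcal A}\ \sum_{x\in B_N,\ x_e=0}h_e^\theta(x-\mathbf 1_e).$$

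The copies of $t$ receive $Y(\theta)$. The relay copies in the box have lost a total inflow of at most $I(\theta)$, and those outside it send nothing.

Decompose the restricted flow into paths and cycles. The paths from copies of $s$ to copies of $t$ carry at least $Y(\theta)-I(\theta)$. By Lemma 3(i), there is a free pattern $g^\theta$ of at least this size with $\operatorname{supp}g^\theta_e\subseteq B_N\cap\operatorname{supp}h_e^\theta$. Since $f$ consists of step functions, $g^\theta$ can be chosen piecewise constant in $\theta$. Integration gives

$$\int|g^\theta|\,d\theta\ge N^m\sigma-N^{m-1}V,\qquad\int a_e(g^\theta)\,d\theta\le N^ma_e(f).$$

Average the profiles $\pi(g^\theta)$ with weights proportional to $|g^\theta|\,d\theta$. □

**Theorem 5.** *For every delay vector $l$, $R^*(l)\le\bar R$. Equality holds if the delays are linearly independent over $\mathbb Q$, and hence for almost all $l$.*

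*Proof.* By Lemma 3(ii) and continuity, $R_\sigma(\pi)\le\bar R$ for every convex combination $\pi$ of profiles of free patterns. Letting $N\to\infty$ in Lemma 4 gives $R_\sigma(f)\le\bar R$.

If the delays are independent, the homomorphism $x\mapsto l\cdot x$ is injective. It carries every free pattern to a pattern over $\mathbb R$ with the same profile, and Lemma 3(iii) gives $R^*(l)\ge\bar R$. □

**Theorem 6.** *There is an algorithm which computes $\bar R$ to any prescribed precision in acyclic networks.*

*Proof.* Let $N>n$. Finitely many free patterns are supported in $B_N$. Let $\bar R_N$ be the maximum of $R_\sigma$ on the convex hull of their profiles. It is found by solving one linear program for each set of nodes allowed to send, and $\bar R_N\le\bar R$.

Fix a path $P$ and put $D=\max_ub_u-R_\sigma(P)$. A transmission of size $\sigma$ with $R_\sigma(f)\ge R_\sigma(P)$ has $E_u(f)\le D$ for all $u$. It also has $V<n\sigma$, because the network is acyclic. Lemma 4 gives $\bar R_N\ge R_\sigma(f)-Dn/(N-n)$. Taking the supremum over $f$ for independent delays yields $\bar R-\bar R_N\le Dn/(N-n)$. □

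## 4. The undecidability of the transmission problem

### 4.1. Tiles

A *tile* is a quadruple $\tau=(\tau^\leftarrow,\tau^\rightarrow,\tau^\downarrow,\tau^\uparrow)$ of nonnegative integers, the colours of its left, right, bottom and top sides. A *tile set* $\mathcal T$ is a finite nonempty set of tiles which does not contain the *blank* $\mathbf 0=(0,0,0,0)$.

A $p\times q$ *block* assigns tiles of $\mathcal T$ to the cells $(x,y)$, $0\le x<p$, $0\le y<q$, so that touching sides have equal colours. It is *closed* if the sides of colour $0$ are exactly those on its boundary. We call $\mathcal T$ *framed* if all $\tau,\tau'\in\mathcal T$ satisfy the following conditions.

- (F1) $\tau^\leftarrow\ne\tau^\rightarrow$ and $\tau^\downarrow\ne\tau^\uparrow$.
- (F2) If $\tau^\rightarrow=\tau'^\leftarrow\ne0$, then $\tau^\downarrow=0\Leftrightarrow\tau'^\downarrow=0$ and $\tau^\uparrow=0\Leftrightarrow\tau'^\uparrow=0$. The same holds with the two axes interchanged.

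Our Turing machines are deterministic. They have one tape, infinite to the right, never move off its left end, and stop on accepting. The next lemma is the classical simulation [8], adjusted to give a framed set.

**Lemma 7.** *Given a machine $M$ and a word $w=w_1\cdots w_j$, $j\ge1$, one can construct in polynomial time a framed tile set with the following properties. A closed block of width $p$ exists if and only if $p>j$ and $M$ accepts $w$ within the first $p$ cells. The height of any closed block exceeds the running time of $M$ on $w$.*

*Proof.* We first use symbolic colours. Let $\gamma$ range over the tape symbols, including the empty symbol $\sqcup$, and let $\rho$ range over the states. Take the following tiles.

- *Initial tiles:* $(0,1,0,(\rho_{\rm start},w_1))$; $(i-1,i,0,w_i)$ for $2\le i\le j$; $(j,j,0,\sqcup)$ and $(j,0,0,\sqcup)$.
- *Copying tiles:* $(*,*,\gamma,\gamma)$.
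- *Moving tiles:* for each transition $(\rho,\gamma)\mapsto(\rho',\gamma')$, the tile $(*,\rho'_{\rm right},(\rho,\gamma),\gamma')$ or $(\rho'_{\rm left},*,(\rho,\gamma),\gamma')$, according to its direction.
- *Receiving tiles:* $(\rho_{\rm right},*,\gamma,(\rho,\gamma))$ and $(*,\rho_{\rm left},\gamma,(\rho,\gamma))$.
- *Final tiles:* $(\#,\#,\gamma,0)$ and $(\#,\#,(\rho_{\rm accept},\gamma),0)$.

Add every tile obtained from these by replacing one occurrence of $*$ or $\#$ by $0$.

In a closed block, the bottom row consists of initial tiles. It has width greater than $j$ and shows the initial configuration on its upper side. An intermediate row has exactly one moving tile, placed above the head. This forces the adjacent receiving tile, and no other receiving tile can occur. Hence the row performs one step of $M$. The top row consists of final tiles and requires acceptance. Conversely, an accepting computation within $p>j$ cells gives a closed block of width $p$.

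To obtain (F2), append to each nonzero left or right colour two bits which record whether the bottom and top colours of its tile are $0$. Do the same for the other axis. No tile has two opposite sides of colour $0$. Thus (F1) is obtained by appending to the nonzero colours a parity bit which differs on opposite sides, in all possible ways. Closed blocks lift to the new set and project back from it. Finally, number the nonzero colours consecutively. □

### 4.2. The network of a tile set

Number the tiles of $\mathcal T$ as $\iota(\tau)=1,2,\dots$, and put $\iota(\mathbf 0)=0$. Let $k\ge2$ be an integer which bounds these numbers and all colours. Define

$$\mu_1=1,\quad\mu_2=8k,\quad\mu_3=(8k)^2,\qquad\varphi_\pm(0)=0,\quad\varphi_\pm(z)=4k\pm z\quad(1\le z\le k).$$

The network $\mathcal G(\mathcal T)$ has two *hubs* $H$ and $H'$, joined by three *chains*. Chain $i$ is

$$H=u_{i,0}\to v_{i,0}\leftarrow u_{i,1}\to v_{i,1}\leftarrow\cdots\leftarrow u_{i,k}\to v_{i,k}\leftarrow u_{i,k+1}=H'.$$

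The nodes $v_{i,j}$ are called *collectors*, and each has an arc to $t$. For $0\le j\le k$ the capacities are

$$c(u_{i,j},v_{i,j})=5k\mu_i,\qquad c(u_{i,j+1},v_{i,j})=(4k-1)\mu_i,\qquad c(v_{i,j},t)=8k\mu_i.$$

A *feeder* of a node is a two-arc path from $s$ to that node through a new relay, both arcs having the same capacity. The feeders are as follows.

| Node | Capacities of its feeders |
|---|---|
| $u_{i,j}$, $1\le j\le k$ | $(8k+1)\mu_i$ and $(7k+1)\mu_i$ |
| $v_{i,j}$, for $i=1,2$ only | $8k\mu_i$ |
| $H$, one for each $\tau\in\mathcal T$ | $\varphi_+(\tau^\rightarrow)\mu_1+\varphi_+(\tau^\uparrow)\mu_2+\varphi_+(\iota(\tau))\mu_3$ |
| $H'$, one for each $\tau\in\mathcal T$ | $\varphi_-(\tau^\leftarrow)\mu_1+\varphi_-(\tau^\downarrow)\mu_2+\varphi_-(\iota(\tau))\mu_3$ |

The message size is the total capacity entering $t$:

$$\sigma=8k(k+1)(\mu_1+\mu_2+\mu_3).$$

Set $\omega_e=\sigma$ on the arcs entering $t$, and $\omega_e=c_e$ elsewhere. Fix any integer $R\ge0$ and give every node the power $\sigma+R$. Then $R_\sigma(f)\ge R$ means that no node spends more than $\sigma$.

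The network is acyclic, and its $s-t$ paths have at most four arcs. Its size, capacities and energy rates are polynomial in $k$. Ignoring directions, the relays form three paths between $H$ and $H'$ with pendant nodes attached, so they span two independent cycles.

The delays are left unspecified. For any choice of them in a group $\Gamma$, put

$$d_i=\sum_{j=0}^k\big(l(u_{i,j},v_{i,j})-l(u_{i,j+1},v_{i,j})\big),\qquad\alpha=d_1-d_3,\qquad\beta=d_2-d_3.$$

In the expanded network, let $C_i(\theta)$ be the copy of chain $i$ which joins $(H,\theta)$ to $(H',\theta+d_i)$. The three chain copies ending at $(H',\theta+d_3)$ are $C_1(\theta-\alpha)$, $C_2(\theta-\beta)$ and $C_3(\theta)$.

Given a flow over $\Gamma$, call a node of a chain copy *defective* if one of its feeders, or its arc to $t$, is neither idle nor saturated. Call $\theta$ *clean* if $C_1(\theta)$, $C_2(\theta)$ and $C_3(\theta)$, including their ends, contain no defective node.

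**Lemma 8.** *Given a flow over $\Gamma$ in $\mathcal G(\mathcal T)$, one can assign $\tau(\theta)\in\mathcal T\cup\{\mathbf 0\}$ to every clean $\theta$ so that:*

*(i) $\tau(\theta)\ne\mathbf 0$ if and only if the copy of $v_{3,0}$ on $C_3(\theta)$ sends data;*

*(ii) if $\theta$, $\theta-\alpha$ and $\theta-\beta$ are clean, then $\tau(\theta)^\leftarrow=\tau(\theta-\alpha)^\rightarrow$ and $\tau(\theta)^\downarrow=\tau(\theta-\beta)^\uparrow$.*

*Proof.* Consider $C_i(\theta)$ for a clean $\theta$, and measure flows in units of $\mu_i$.

A collector sends $0$ or $8k$, and receives $0$ or $8k$ from its feeder if it has one. Hence its two chain arcs together carry $0$ or $8k$. In the second case they carry $4k+z$ and $4k-z$ for a real number $z$. Their capacities give $1\le z\le k$, so both arcs are active.

A node $u_{i,j}$ with $1\le j\le k$ can send at most $9k-1$, so at most one of its feeders is active. Either feeder exceeds the capacity of each outgoing arc. Thus the two outgoing arcs are both idle or both active. In the second case, the numbers $z,z'$ of the preceding and following collectors satisfy

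$$(4k-z)+(4k+z')\in\{8k+1,\ 7k+1\}.$$

Since $z,z'\in[1,k]$, either $z'=z+1$, or $z=k$ and $z'=1$.

It follows that the arcs of the chain copy are all idle or all active. In the active case, a non-integral initial value $z$ would be incremented $k$ times and leave $[1,k]$. So $z$ is an integer, and after $k$ cyclic increments the last collector has the value $z$ again. We say that the chain copy *carries* $z$, or carries $0$ if it is idle. In both cases $H$ sends $\varphi_+(z)$ into it and $H'$ sends $\varphi_-(z)$.

Return to the original units. The total capacity leaving a hub is at most $5k(\mu_1+\mu_2+\mu_3)<6k\mu_3$, while each of its feeders has capacity at least $3k\mu_3$. So at most one feeder of $(H,\theta)$ is active. Let $\tau(\theta)$ be its tile, or $\mathbf 0$ if there is none.

All values of $\varphi_\pm$ are digits in base $8k$. Conservation at $(H,\theta)$ therefore shows that $C_1(\theta)$, $C_2(\theta)$ and $C_3(\theta)$ carry $\tau(\theta)^\rightarrow$, $\tau(\theta)^\uparrow$ and $\iota(\tau(\theta))$. This proves (i), since $v_{3,0}$ has no feeder.

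Under the hypothesis of (ii), the same argument at $(H',\theta+d_3)$ gives $\tau'\in\mathcal T\cup\{\mathbf 0\}$ such that $C_1(\theta-\alpha)$, $C_2(\theta-\beta)$ and $C_3(\theta)$ carry $\tau'^\leftarrow$, $\tau'^\downarrow$ and $\iota(\tau')$. Hence $\tau'=\tau(\theta)$, and (ii) follows. □

The next two lemmas, for real delays, pass from blocks to transmissions and back.

**Lemma 9.** *Suppose that $\mathcal T$ has a $p\times q$ block in which $\nu$ cells have a nonzero colour on the boundary of the block. Suppose also that the numbers $x\alpha+y\beta$, $0\le x<p$, $0\le y<q$, are distinct. Then some transmission of size $\sigma$ satisfies*

$$E_s(f)\le\sigma\Big(1+\frac{2\nu}{pq}\Big),\qquad E_u(f)\le\sigma\quad(u\ne s).$$

*Proof.* We build a pattern $g$ over $\mathbb R$. For a cell $(x,y)$ with tile $\tau$, put $\theta=x\alpha+y\beta$, and let

- $C_3(\theta)$ carry $\iota(\tau)$;
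- $C_1(\theta)$ carry $\tau^\rightarrow$, if $x<p-1$;
- $C_2(\theta)$ carry $\tau^\uparrow$, if $y<q-1$.

All other chain copies are idle. On an active copy the flows are those described in the proof of Lemma 8. Each $u_{i,j}$ with $1\le j\le k$ uses one saturated feeder, and each collector saturates its arc to $t$.

At $(H,\theta)$ and $(H',\theta+d_3)$, let the feeder of $\tau$ supply the total outflow. By distinctness, a copy of chain 1 or 2 which is active and ends at $(H',\theta+d_3)$ comes from the cell $(x-1,y)$ or $(x,y-1)$, respectively. Since touching colours agree, neither feeder is overloaded. Both are saturated unless the cell is one of the $\nu$ exceptional cells.

Each collector of chain 3 is now used $pq$ times, and every other collector at most $pq$ times. Saturate the feeders of the latter at unused times until each is used exactly $pq$ times. Then $|g|=pq\sigma$ and $a_e(g)\le pq$ for all $e$. Lemma 3(iii) gives a transmission of size $\sigma$ with $a_e(f)=a_e(g)/(pq)\le1$.

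Each collector spends $\sigma$. Any other relay spends at most the total capacity leaving it, which is less than $\sigma$. At most $2\nu$ active feeder copies are unsaturated, and each has capacity less than $\sigma$. Hence $E_s(g)\le|g|+2\nu\sigma$, and division by $pq$ gives the bound for $s$. □

**Lemma 10.** *Let $\mathcal T$ be framed and let the delays be arbitrary. If a transmission $f$ of size $\sigma$ has $R_\sigma(f)\ge R$, then $\mathcal T$ has a closed block. Its height $q$ is such that $H$ sends data at two times which are $(q-1)|\beta|$ apart.*

*Proof.* The budgets of the collectors give $a_e(f)\le1$ for $e\in\delta^-(t)$. Together with the budget of $s$, this yields

$$\sum_{e\in F}c_ea_e(f)\le\sigma=\sum_{e\in F}\int f_e\qquad\text{for }F=\delta^-(t)\text{ and for }F=\delta^+(s).$$

Hence these arcs are saturated whenever they are active. This holds at every time, because the $f_e$ are step functions. The equality also forces $a_e(f)=1$ for every $e\in\delta^-(t)$.

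Every $\theta$ is therefore clean, and Lemma 8(i) gives $\theta_0$ with $\tau(\theta_0)\ne\mathbf 0$. By Lemma 8(ii), touching sides agree in the assignment

$$(x,y)\mapsto\tau(\theta_0+x\alpha+y\beta),\qquad(x,y)\in\mathbb Z^2.$$

By (F1), $\alpha\ne0$ and $\beta\ne0$. Since $f$ has bounded support, each row and each column contains finitely many nonblank tiles.

A side of nonzero colour always touches a nonblank tile. Starting at a nonblank tile, move left until the left colour is $0$, and then down until the bottom colour is $0$. By (F2) the left colour remains $0$. Take this cell as the origin. Move right until the right colour is $0$, say at $(p-1,0)$. By (F2), all these $p$ tiles have bottom colour $0$.

Suppose that the cells $(0,y),\dots,(p-1,y)$ are nonblank and that, among their left and right sides, exactly the two outer ones have colour $0$. By (F2), their top colours are all zero or all nonzero. In the second case, (F2) shows that row $y+1$ has the same property. The first case must eventually occur, and it completes a closed block. The two ends of its first column give the required times. □

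### 4.3. Main results

We call the following delays *standard*: $l(H,v_{1,0})=2$, $l(H,v_{2,0})=\sqrt2$, and $l_e=1$ on all other arcs. They give $\alpha=1$ and $\beta=\sqrt2-1$.

**Theorem 11.** *Let $\mathcal T$ be the tile set of Lemma 7 for $M$ and $w$, and consider the ETP in $\mathcal G(\mathcal T)$.*

*(i) If $M$ accepts $w$, the answer is yes for the standard delays and for all delay vectors outside a finite union of hyperplanes.*

*(ii) Otherwise, the answer is no for every delay vector.*

*Consequently, for each fixed $R\ge0$, the ETP is undecidable in acyclic networks with equal powers, $s-t$ paths of at most four arcs and delays in $\{1,\sqrt2,2\}$.*

*Proof.* If $M$ accepts, there is a closed $p\times q$ block. Lemma 9 applies with $\nu=0$ unless $x\alpha+y\beta=0$ for some nonzero integer pair with $|x|<p$ and $|y|<q$. Each of these equations defines a hyperplane of delay vectors, and the standard delays satisfy none of them. Part (ii) follows from Lemmas 7 and 10. □

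**Remark 12.** With the standard delays, Lemmas 7 and 10 show that a transmission with $R_\sigma(f)\ge R$ lasts at least $\sqrt2-1$ times the running time of $M$. So no computable function of the size of a positive instance bounds the time needed to send the message.

Theorem 11 concerns the attainment of a given residual energy. The next result shows that the difficulty remains when only the supremum is of interest.

**Theorem 13.** *Let $\mathcal T$ be a tile set in which the colour $0$ does not occur, and consider $\mathcal G(\mathcal T)$.*

*(i) If $\mathcal T$ tiles the plane, then $R^*(l)=\bar R=R$ whenever $\alpha$ and $\beta$ are rationally independent.*

*(ii) Otherwise, $R^*(l)\le\bar R<R$ for every delay vector.*

*Consequently, it is undecidable whether $R^*(l)\ge R$ in the class of networks of Theorem 11.*

*Proof.* In any transmission of size $\sigma$, some arc entering $t$ is active for at least one time unit. Hence $R^*(l)\le R$ for all $l$, and $\bar R\le R$ by Theorem 5. If $\mathcal T$ tiles the plane, apply Lemma 9 to an $N\times N$ block, for which $\nu\le4N$. Letting $N\to\infty$ proves (i).

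For (ii), suppose that $\bar R=R$. Fix $N\ge1$ and a rational $\varepsilon>0$ with $12\varepsilon\sigma(N+1)^2<1$. There is a free pattern $g$ with $R_\sigma(\pi(g))\ge R-\varepsilon\sigma$, which means that $E_u(g)\le(1+\varepsilon)|g|$ for all $u$. In particular,

$$\sum_{e\in\delta^+(s)}c_ea_e(g)\le(1+\varepsilon)|g|,\qquad a_e(g)\le(1+\varepsilon)\frac{|g|}{\sigma}\quad(e\in\delta^-(t)).\tag{2}$$

So the total unused capacity of the active arc copies leaving $s$ is at most $\varepsilon|g|$. The same holds for those entering $t$. As $g$ is integral, at most $2\varepsilon|g|$ nodes are defective. Each makes at most three values of $\theta$ unclean, so at most $6\varepsilon|g|$ values are unclean.

Let $e^*=(v_{3,0},t)$. By (2),

$$c_{e^*}a_{e^*}(g)\ge|g|-(\sigma-c_{e^*})(1+\varepsilon)\frac{|g|}{\sigma}\ge(c_{e^*}-\varepsilon\sigma)\frac{|g|}{\sigma}.$$

Thus the copy of $v_{3,0}$ on $C_3(\theta)$ sends data for at least $|g|/(2\sigma)$ values of $\theta$. This number exceeds $6\varepsilon|g|(N+1)^2$. Therefore, for one of these values, all the points $\theta+x\alpha+y\beta$ with $-1\le x,y<N$ are clean.

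By Lemma 8, the tiles $\tau(\theta+x\alpha+y\beta)$, $0\le x,y<N$, agree on touching sides, and $\tau(\theta)\ne\mathbf 0$. No tile of $\mathcal T$ can touch the blank, so these tiles form a block. Since $N$ is arbitrary, $\mathcal T$ tiles the plane by compactness. This proves (ii).

The last assertion follows from Berger's theorem [2] that it is undecidable whether a finite tile set tiles the plane. □

## 5. The transmission problem with integer delays

When the delays are commensurable, time can be discretized without loss.

**Lemma 14.** *Suppose that all delays lie in $\eta\mathbb Z$ for some $\eta>0$, and let $R'$ be rational. A transmission of size $\sigma$ with $R_\sigma(f)\ge R'$ exists if and only if some pattern $g$ over $\eta\mathbb Z$ has $|g|>0$ and $R_\sigma(\pi(g))\ge R'$.*

*Proof.* Sufficiency is Lemma 3(iii). Conversely, for $\theta\in[0,\eta)$, the functions $j\mapsto f_e(\theta+j)$ form a flow over $\eta\mathbb Z$ with finite supports. Only finitely many different flows arise. Replace each by a pattern $g^\theta$, using Lemma 3(i). Then

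$$\int_0^\eta|g^\theta|\,d\theta\ge\sigma,\qquad\int_0^\eta a_e(g^\theta)\,d\theta\le a_e(f).$$

Hence some convex combination $\pi$ of their profiles satisfies $\pi\le\pi(f)$.

These patterns use only arcs used by $f$. Consider the inequalities $b_u-\sigma\sum_{e\in\delta^+(u)}\omega_e\pi_e\ge R'$ for the nodes which send in $f$. They are linear in the weights of the combination and have rational coefficients. So they can be satisfied with rational weights, and Lemma 3(ii) applies. □

**Theorem 15.** *The ETP with integer delays is EXPSPACE-complete if the delays are written in binary, and PSPACE-complete if they are written in unary. For each fixed $R\ge0$, both hardness results hold for the networks $\mathcal G(\mathcal T)$ with only two nonzero delays.*

*Proof. Hardness.* Let $M$ decide a language in exponential or polynomial space. Given $w$, let $L>|w|$ be the corresponding bound on the number of cells used. Take the network of Theorem 11 with $l(H,v_{1,0})=1$, $l(H,v_{2,0})=L$ and all other delays $0$. Then $\alpha=1$ and $\beta=L$.

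If $M$ accepts, there is a closed block of width $L$. The numbers $x+yL$ with $0\le x<L$ are distinct, so the answer is yes by Lemma 9. Otherwise it is no, by Theorem 11(ii). The number $L$ can be written in polynomial time, in binary or in unary respectively.

*Membership.* Delete the arcs leaving the nodes with $b_u<R$. By Lemma 14, we must decide whether a pattern over $\mathbb Z$ satisfies

$$|g|\ge1,\qquad(b_u-R)|g|-\sigma E_u(g)\ge0\quad\text{for all }u\text{ with }b_u\ge R.\tag{3}$$

Let $L\ge1$ bound the delays and let $C$ bound the capacities. We use a state graph, as in [15, 20]. The state at time $j$ lists $g_e(j-1),\dots,g_e(j-l_e)$ for every $e$, so there are at most $S=(C+1)^{mL}$ states. A transition chooses integers $g_e(j)\in[0,c_e]$ satisfying (1) at time $j$. Patterns correspond to closed walks through the zero state. Each left-hand side in (3) is a sum of integer weights of the transitions. Their absolute values are at most some $\Delta\ge1$ whose logarithm is polynomial in the input size.

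We bound the length of the walk needed. In a walk satisfying (3), mark the two ends and one visit to each nonzero state which occurs. Erase simple cycles between consecutive marks for as long as possible. What remains has length at most $S^2$ and visits the same states. The erased cycles, each of length at most $S$, can therefore be reinserted with any multiplicities.

Put $\xi=S^2\Delta+1$. The erased cycles have at most $(2\xi+1)^{n+1}$ different weight vectors; keep one cycle for each. With slack variables, (3) becomes a solvable system in their multiplicities. It has $n_1\le n+1$ equations and $n_2\le(2\xi+1)^{n+1}+n+1$ nonnegative integer unknowns. Its coefficients and right-hand sides are integers of absolute value at most $\xi$. By Papadimitriou [16], any such solvable system has a solution with entries at most $n_2(n_1\xi)^{2n_1+1}$.

Hence it suffices to examine walks of length at most a computable bound $\Lambda$, where $\log\Lambda$ is polynomial in $L$ and the input size. The following nondeterministic algorithm does so.

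**The algorithm ETA**

*Step 0.* Start in the zero state. Set $j=0$, and set the totals for the left-hand sides of (3) to zero.

*Step 1.* Guess a transition, rejecting if there is none. Update the state and the totals, and set $j=j+1$.

*Step 2.* If the state is zero and (3) holds, accept. Otherwise, go to Step 1 if $j<\Lambda$, and reject if $j=\Lambda$.

The space used is polynomial in $L$ and the input size. By Savitch's theorem [18], a deterministic algorithm needs at most the square of this space. This is polynomial for unary delays and exponential for binary delays. □

By the space hierarchy theorem, the ETP with binary delays cannot be solved in polynomial space, and hence not in polynomial time.

**Remark 16.** Two independent cycles among the relays are necessary for Theorem 11. The delays of arcs leaving $s$ or entering $t$ do not affect the ETP. Moreover, shifting the clock of each relay $u$ by $\psi_u$ replaces $l(u,v)$ by $l(u,v)+\psi_u-\psi_v$ and preserves all active times. The delays can thus be made zero on a spanning forest of the relays.

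If the relays span at most one undirected cycle, counting opposite arcs as a cycle, at most one nonzero delay remains. It can be made positive by reversing time, and equal to $1$ by Lemma 14. The answer then depends on the delays only through whether their signed sum around the cycle is zero. Given this information, the problem is in PSPACE.

Finally, the irrational delays in Theorem 5 cannot always be replaced by rational ones.

**Corollary 17.** *There is an acyclic network in which $R^*(l)<\bar R$ for every rational delay vector $l$.*

*Proof.* Let $\mathcal T$ have positive colours and tile the plane, but admit no tiling invariant under a nonzero translation. Such sets exist [2, 17]. In $\mathcal G(\mathcal T)$ we have $\bar R=R$, by Theorem 13.

Suppose that $R^*(l)=R$ for a rational $l$. For every rational $\varepsilon>0$, Lemma 14 gives a pattern over a group $\eta\mathbb Z$ with $R_\sigma(\pi(g))\ge R-\varepsilon\sigma$. The counting argument of Theorem 13 does not depend on the group. It yields arbitrarily large blocks of the form $(x,y)\mapsto\tau(\theta+x\alpha+y\beta)$.

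Choose a nonzero integer pair with $x_0\alpha+y_0\beta=0$. In all these blocks, cells which differ by $(x_0,y_0)$ hold the same tile. Compactness gives a tiling of the plane with this period, a contradiction. □

## 6. Conclusions

We have studied the residual energy problem of Calvete, del-Pozo and Iranzo when the message may be split. A single path, buffers, or a common capacity each make the problem polynomial. When none of these is assumed, differences between delays serve as memory, and tight energy budgets can force a transmission to carry out an arbitrary computation. Feasibility is then PSPACE-complete for unary integer delays, EXPSPACE-complete for binary integer delays, and undecidable when one delay equal to $\sqrt2$ is admitted.

The reductions concern exact thresholds. Rationally independent delays are always best, and in acyclic networks their optimal value can be computed to any precision, although the method of Theorem 6 is far from practical. The complexity of approximating the required energy within a constant factor remains open, as does the complexity of the exact problem when the number of different capacities is a fixed integer greater than one.
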